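# Optimal Fidelity Estimation of Drifting Resource States via Few-Copy Clifford Circuits with Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell–coherence fidelity estimation (BCFE) resolves a small infidelity $\epsilon$ from $O(1/\epsilon)$ identically prepared copies, using only stabilizer operations. Whether this scaling survives a drifting preparation was left open. We determine the sample complexity under drift, at fixed confidence, for adaptive stabilizer protocols that measure at most a fixed number $k\ge2$ of copies together and store at most $q$ unprocessed copies for at most $w$ steps. The upper bounds hold for every pure target. The matching lower bounds hold for almost every target, and for all but 26 single-qubit targets when $k=2$. With fixed $q$ and unlimited $w$, resolving the mean infidelity to fixed relative accuracy takes $\Theta(\epsilon^{-3/2})$ copies. With $w$ also fixed it takes $\Theta(\epsilon^{-2})$, as for direct fidelity estimation, while distinguishing a perfect source from one of mean infidelity $\epsilon$ takes $\Theta(\epsilon^{-5/3})$. The $1/\epsilon$ scaling survives arbitrary drift exactly when $q=\Omega(1/\epsilon)$. At fixed $q$ and $w$, factor-two estimation retains it exactly when the state moves by $O(\epsilon^{3/2})$ per preparation. For analog rotation resource states, the lower bounds can be evaded outside this model: a constant number of working qubits, each interacting with many copies, restores $O(1/\epsilon)$.

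## I. Introduction

The non-Clifford gates of a fault-tolerant processor are only as reliable as the resource states they consume. The infidelity $\epsilon$ of those states should therefore be measured with stabilizer operations alone. At fixed relative accuracy, direct fidelity estimation (DFE) [1, 2] needs order $1/\epsilon^2$ copies in the worst case. Lee *et al.* [3] showed that single-copy stabilizer schemes do no better for a generic target, and they reached $O(1/\epsilon)$ for targets with suitable Clifford symmetries.

Takahashi and Fujii [4] removed the symmetry requirement with BCFE. It combines Bell measurements on pairs of copies with Pauli measurements on single copies, a combination also used experimentally in Ref. [5]. Their analysis assumes independent and identical preparations. They ask which assumptions on drift and correlations allow the mean fidelity of a run to be estimated, and whether the cost can remain $O(1/\epsilon)$.

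Earlier work on non-identical sources does not settle this question. Single-copy estimators of time averages tolerate drift [6, 7], but with stabilizer measurements they are subject to the $1/\epsilon^2$ bound above. The twirled Bell test of Ref. [3] allows non-identical copies but needs a symmetric target. De Palma *et al.* [8] certify the average of non-identical states at the i.i.d. rate, using a collective measurement of the whole run. The general reduction of Ref. [9] concerns held-out copies, and the adversarial verification protocols of Ref. [10] use tests that the target always passes.

In this work, we show that the answer is governed by quantum storage. Consider stabilizer protocols that measure at most $k\ge2$ copies together and keep at most $q$ untouched copies, each for at most $w$ steps. Let $N^*$ be the number of copies needed to decide whether the mean infidelity of a drifting source is at most $\epsilon_0$ or at least $\epsilon$. Set $r:=1-\epsilon_0/\epsilon$. For almost every target, $\epsilon\le1/100$, and success probability $2/3$, we prove

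$$
N^*=\Theta\!\left(\frac{N_1+N_2+N_3+N_4}{r^2}\right),\tag{1}
$$

$$
N_1=\frac1\epsilon,\qquad N_2=\frac1{q^{1/2}\epsilon^{3/2}},\qquad N_3=\frac1{(qw)^{1/3}\epsilon^{5/3}},\qquad N_4=\frac{\epsilon_0^{1/2}}{w\,\epsilon^{5/2}} .
$$

The constants depend only on $k$ and the target. At fixed $r$, the main cases are as follows.

| Storage | Certification ($\epsilon_0=0$) | Estimation ($0<r<1$) |
|---|---|---|
| $q,w$ fixed | $\epsilon^{-5/3}$ | $\epsilon^{-2}$ |
| $q$ fixed, $w=\infty$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| $q=\Omega(1/\epsilon)$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |

The upper bound uses the measurements of BCFE on a randomized, nonadaptive schedule. The lower bound allows adaptivity and feed-forward. Thus neither of these, nor any larger fixed $k$, improves the exponents.

Section II proves Eq. (1), gives a variance bound for arbitrarily entangled sources, and finds the tolerable drift rate. Section III treats the resource states of the Space-Time Efficient Analog Rotations (STAR) architecture [11]. Section IV discusses open questions, and Appendix A collects the inequalities used.

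## II. General theory of fidelity estimation under drift

### A. The setting and an overview

Let $|\psi\rangle$ be an $m$-qubit target, with $D=2^m$, $P=|\psi\rangle\langle\psi|$, and $Q=I-P$. A source emits copy $t$ at step $t=1,\dots,N$. We write

$$
\epsilon_t:=\langle Q_t\rangle,\qquad \bar\epsilon:=\frac1N\sum_t\epsilon_t .
$$

A *drifting source* is an arbitrary product state $\rho_1\otimes\cdots\otimes\rho_N$.

A *stabilizer measurement* is a circuit of Clifford gates, stabilizer ancillas, Pauli measurements, random choices, and feed-forward, whose only output is classical. For $k\ge2$ and $1\le q\le w\le\infty$, with $q$ finite, a *$(k,q,w)$-protocol* obeys three rules.

1. After each arrival, it may perform stabilizer measurements, each consuming at most $k$ of the copies present. Discarding counts as a measurement.
2. At most $q$ copies are carried from one step to the next, and they are left untouched until consumed.
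3. Copy $t$ is consumed by step $\min\{t+w,N\}$.

All choices may depend on $\psi$, random coins, and earlier outcomes. The condition $q\le w$ loses nothing, since rule 3 leaves at most $w$ copies in storage.

For $0\le\epsilon_0<\epsilon$, let $N^*$ be the least $N$ for which some $(k,q,w)$-protocol distinguishes $\bar\epsilon\le\epsilon_0$ from $\bar\epsilon\ge\epsilon$, with probability at least $2/3$ on every drifting source. An estimate with additive error below $r\epsilon/2$ solves this problem. Throughout, $C$ denotes a constant that depends only on $k$ and $\psi$ and may change between lines. In the upper bounds it depends only on $D$.

Let $S_{st}$ swap copies $s$ and $t$. Qubit-wise Bell measurements measure the antisymmetric projector $\Pi_{st}=(I-S_{st})/2$ [3, 4]. For a Pauli string $R$, put $A^R:=R-\langle\psi|R|\psi\rangle I$. Expanding $S_{st}$ and $P$ in the Pauli basis gives

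$$
\frac1D\sum_{R\ne I}A^R_sA^R_t=S_{st}-P_s-P_t+I,
$$

and hence the operator form of the identity behind BCFE,

$$
\frac{Q_s+Q_t}{2}=\Pi_{st}+\frac1{2D}\sum_{R\ne I}A^R_sA^R_t .\tag{2}
$$

We will also use $\Pi_{st}\le I-P_sP_t\le Q_s+Q_t$.

The following heuristic explains the exponents. Under drift, the two terms in Eq. (2) must be averaged over the same pairs. If we pool pairs within blocks of length $T$, the coherence part needs $1/(T\epsilon^2)$ copies. With one storage register, only one Bell pair can span each block, so the Bell part needs $T/\epsilon$ copies. The two costs balance at $\epsilon^{-3/2}$.

If only neighboring copies can meet, a smooth drift on the time scale $T$ produces antisymmetric outcomes at rate $\epsilon/T^2$. Balancing $T^2/\epsilon$ against $1/(T\epsilon^2)$ gives $\epsilon^{-5/3}$. These outcomes reveal the size of the steps but not their direction. They cannot tell whether the steps accumulate or cancel, which leads to $\epsilon^{-2}$ for estimation.

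### B. Estimation protocol and sample complexity

Choose positive integers $\ell\le\lceil w/2\rceil$ and $L$, and set $T=L\ell$ and $n=\min\{q,\ell\}$. Take $N$ divisible by $2T$. Divide the run into *cells* of $\ell$ consecutive copies and *blocks* of $2L$ consecutive cells.

Each cell has $D^2\ell$ slots: $\ell$ for each nonidentity Pauli string, and $\ell$ Bell slots numbered $1,\dots,\ell$. Independently in each cell, assign the copies to slots by a uniformly random injection. Mark each Bell slot "forward" or "backward" with a fair coin. All these choices are made in advance.

A copy in a Pauli slot is measured with that string on arrival. Suppose Bell slot $j\le n$ is occupied and forward in one cell, and occupied and backward in the next cell of the same block. We then measure $\Pi$ on its two occupants. All other copies are discarded.

Slot $j$ cannot be used across two consecutive cell boundaries, so one register for each $j$ suffices. No copy waits more than $2\ell-1\le w$ steps. This is therefore a $(2,q,w)$-protocol.

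For a fixed schedule, each statistic below is the measured value of a Hermitian operator, which we denote by the same symbol. Let $|\Psi\rangle$ purify the source, and let $\mathbb E_{\rm s}$ average over schedules. Then

$$
\operatorname{Var}X=\operatorname{Var}_\Psi(\mathbb E_{\rm s}X)+V(X),\qquad V(X):=\mathbb E_{\rm s}\|(X-\mathbb E_{\rm s}X)\Psi\|^2 .\tag{3}
$$

Here $\sqrt V$ is a seminorm, and $V$ is additive over operators that depend on independent parts of the schedule. These facts hold for entangled sources as well. We first consider one block, with mean infidelity $\epsilon_{\rm blk}$.

*Bell estimator.* A given pair across the boundary between cells $c$ and $c+1$ is measured with probability $\eta=n/(4D^4\ell^2)$. Let $\widehat B_c$ be the number of antisymmetric outcomes across that boundary, divided by $\eta\ell^2$. Then $B_c:=\mathbb E_{\rm s}\widehat B_c$ is the average of $\Pi_{st}$ over the $\ell^2$ pairs. Put $b_c=\langle B_c\rangle$.

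The selection indicators of distinct pairs that share a copy have covariance $-\eta^2$. Two disjoint pairs are both selected with probability

$$
\eta^2\Big(1-\frac1n\Big)\Big(1-\frac1{D^2\ell}\Big)^{-2}.
$$

The last factor lies in $[1,1+1/\ell]$, so their covariance has modulus at most $\eta^2/n$. The covariance matrix thus has absolute row sums at most $\eta+2\ell\eta^2+\ell^2\eta^2/n\le2\eta$. Lemma A.3 gives

$$
V(\widehat B_c)\le 8D^4b_c/n .\tag{4}
$$

*Coherence estimator.* Let $X_R$ be $D^2/T$ times the sum of $A_t^R$ over the copies assigned to $R$ in the first half of the block. Define $Y_R$ in the same way for the second half, and put

$$
\widehat H=\frac1{2D}\sum_{R\ne I}X_RY_R.
$$

The two halves have independent schedules. Equation (2) therefore gives

$$
\mathbb E_{\rm s}\widehat H=Q_{\rm blk}-B_{\rm far},\tag{5}
$$

where $Q_{\rm blk}$ averages $Q_t$ over the block, and $B_{\rm far}$ averages $\Pi_{st}$ over the $T^2$ pairs that join its halves.

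Fix $R$ and drop it from the notation. Within a cell, the indicators of assignment to $R$ have variance at most $D^{-2}$ and covariances of modulus at most $1/(D^2\ell)$. Write $\bar X=\mathbb E_{\rm s}X=T^{-1}\sum_tA_t$. Since $\|A\|\le2$, Lemma A.3 shows that every fixed vector $\zeta$ satisfies

$$
\mathbb E_{\rm s}\|(X-\bar X)\zeta\|^2\le 8D^2\|\zeta\|^2/T .\tag{6}
$$

To bound $\bar X\Psi$, write $A=AQ+AP$ and $J=\sum_t(AP)_t$. Because $PAP=0$ and $\|AP\|\le1$, we have $\|J^\dagger\Psi\|\le\sum_t\sqrt{\epsilon_t}$. Also,

$$
J^\dagger J-JJ^\dagger=\sum_t(PA^2P-APA)_t\le T\,I.
$$

Together with $\|\sum_t(AQ)_t\Psi\|\le2\sum_t\sqrt{\epsilon_t}$, these bounds give

$$
\|\bar X\Psi\|\le3\sqrt{2\epsilon_{\rm blk}}+T^{-1/2}.\tag{7}
$$

Equations (6) and (7) also hold for $Y$, which commutes with $X$. We apply them to

$$
XY-\bar X\bar Y=(X-\bar X)\bar Y+(Y-\bar Y)\bar X+(X-\bar X)(Y-\bar Y)
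$$

and sum over $R$ to obtain

$$
V(\widehat H)\le C\left(\epsilon_{\rm blk}/T+1/T^2\right).\tag{8}
$$

*Combining the two parts.* Given weights $\kappa_1,\dots,\kappa_{2L-1}\ge0$, let $Z$ be the average of $\widehat H+\sum_c\kappa_c\widehat B_c$ over the $N/(2T)$ blocks. Different blocks have independent schedules, as do different boundaries of the same parity. With an overline denoting the average over blocks, Eqs. (4) and (8) give

$$
V(Z)\le\frac CN\left[\bar\epsilon+\frac1T+\frac Tn\,\overline{\textstyle\sum_c\kappa_c^2b_c}\right].\tag{9}
$$

For a drifting source, the right side of Eq. (9) also bounds $\operatorname{Var}Z$. Indeed, operators on disjoint copies are then uncorrelated, and two projectors have covariance of modulus at most half the sum of their means. Counting overlapping pairs gives

$$
\operatorname{Var}_\Psi B_c\le\frac{2b_c}{\ell},\qquad \operatorname{Var}_\Psi B_{\rm far}\le\frac{4\epsilon_{\rm blk}}T,\qquad \operatorname{Var}_\Psi Q_{\rm blk}\le\frac{\epsilon_{\rm blk}}{2T}.
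$$

Since $n\le\ell$, the same grouping by blocks and parity bounds the first term of Eq. (3).

**Theorem II.1 (Estimation with bounded storage).** *Let $\psi$ be any pure target and $0\le\epsilon_0<\epsilon\le1/100$.*

*(i) Put $\ell=\min\{\lceil w/2\rceil,\lceil\sqrt{q/\epsilon}\rceil,\lceil1/\epsilon\rceil\}$. For every multiple $N$ of $2\ell$, there is a $(2,q,w)$-protocol whose output $Z$ satisfies, on every joint state of the copies, $\mathbb EZ=\bar\epsilon$ and*

$$
\operatorname{Var}Z\le\operatorname{Var}_\Psi\!\Big(\frac1N\sum_tQ_t\Big)+\frac CN\max\Big\{1,\frac{\bar\epsilon}\epsilon\Big\}\Big(\epsilon+\sqrt{\frac\epsilon q}+\frac1w\Big).\tag{10}
$$

*(ii) For drifting sources, $N^*\le C(N_1+N_2+N_3+N_4)/r^2$.*

The first term of Eq. (10) is the variance that the ideal measurement $\{P,Q\}$ would have on the same source. Correlations enter the bound only through this term. For a drifting source it is at most $\bar\epsilon/N$.

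*Proof.* For (i), take $L=1$ and $\kappa_1=1$. Then $B_1=B_{\rm far}$, so $\mathbb E_{\rm s}Z=N^{-1}\sum_tQ_t$. We have

$$
\bar b_1\le2\bar\epsilon,\qquad \frac Tn\le1+\frac{2}{\sqrt{q\epsilon}},\qquad \frac1T\le\frac2w+\sqrt{\frac\epsilon q}+\epsilon .
$$

Equations (3) and (9) now give Eq. (10).

For (ii), first compare this estimator with the threshold $(\epsilon_0+\epsilon)/2$. Under either hypothesis, $\bar\epsilon$ is at distance at least $\frac r2\max\{\epsilon,\bar\epsilon\}$ from the threshold. By Chebyshev's inequality, the test succeeds with

$$
N\le\frac C{r^2}\Big(N_1+N_2+\frac1{w\epsilon^2}\Big).\tag{11}
$$

This proves (ii) when $w=\infty$. Otherwise, define

$$
L_*=\min\Big\{\frac1{17}\sqrt{\frac\epsilon{\epsilon_0}},\ \Big(\frac q{w^2\epsilon}\Big)^{1/3}\Big\},\qquad\text{so that}\qquad N_3+N_4\ge\frac1{17L_*w\epsilon^2}.\tag{12}
$$

The first entry is infinite if $\epsilon_0=0$. If $L_*<1$, Eq. (11) suffices. If $L_*\ge1$, take $L=\lfloor L_*\rfloor$, $\ell=\lceil w/2\rceil$, and $\kappa_c=16L$. Then $n\ge q/2$.

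We compare distant pairs with adjacent ones by the path method of Ref. [12]. Choose one uniformly random copy from each cell. The swap of two chosen copies is a product of swaps between consecutive chosen copies, each used at most twice. For unitaries $U,U'$,

$$
\|(I-UU')\Psi\|\le\|(I-U)\Psi\|+\|(I-U')\Psi\|.
$$

A path has fewer than $2L$ edges, so Cauchy–Schwarz and averaging give $\langle B_{\rm far}\rangle\le8L\sum_cb_c$. We also have $\sum_cb_c\le4L\epsilon_{\rm blk}$. The mean $\mu=\mathbb EZ$ therefore satisfies

$$
\bar\epsilon+8L\,\overline{\textstyle\sum_cb_c}\ \le\ \mu\ \le\ 65L^2\bar\epsilon .\tag{13}
$$

Thus $\mu\le\epsilon/4$ under the first hypothesis and $\mu\ge\epsilon$ under the second. Equations (9) and (13) give

$$
\operatorname{Var}Z\le\frac CN\Big(\frac{L^2w\mu}{q}+\frac1{Lw}\Big).
$$

With threshold $\epsilon/2$, the failure probability is at most

$$
\frac CN\Big(\frac{L^2w}{q\epsilon}+\frac1{Lw\epsilon^2}\Big)\le\frac{2C}{NLw\epsilon^2},
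$$

where we used $L^3\le q/(w^2\epsilon)$. By Eq. (12), $N=C(N_3+N_4)$ suffices. Finally, $L_*\ge1$ and $q\le w$ imply $w\le1/\epsilon$, so $T\le(qw/\epsilon)^{1/3}\le1/\epsilon$. Rounding $N$ up to a multiple of $2T$ costs at most $2N_1$. ∎

### C. Optimal dependence on $\epsilon$, $\epsilon_0$, $q$ and $w$

Call $\psi$ *$k$-regular* if, for each $j\le k$, every stabilizer state orthogonal to $\psi^{\otimes j}$ is orthogonal to $\phi^{\otimes j}$ for all $\phi$. The other targets lie in the zero sets of finitely many nonzero homogeneous polynomials. They have measure zero, and for one qubit there are finitely many of them.

**Theorem II.2 (Sample optimality).** *If $\psi$ is $k$-regular and $0\le\epsilon_0<\epsilon\le1/100$, then*

$$
N^*\ge\frac{N_1+N_2+N_3+N_4}{Cr^2}.
$$

We prepare for the proof with three lemmas.

*Refining the measurements.* Keep the full record of a stabilizer measurement, and read out all remaining qubits in the computational basis. Each branch then applies a multiple of a stabilizer bra to the input. We may therefore assume that the effects are $|e_o\rangle\langle e_o|$, with each $e_o$ proportional to a stabilizer state.

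For a measurement on a set $G$ of copies, put $\alpha_o=\langle e_o|\psi^{\otimes G}\rangle$. Call $o$ *dark* if $\alpha_o=0$ and *bright* otherwise. The role of dark outcomes was identified in Ref. [3]. There are finitely many stabilizer states on at most $k$ copies, so some $\gamma=\gamma(k,\psi)>0$ satisfies

$$
|\alpha_o|\ge\gamma\|e_o\|\quad\text{for every bright }o .\tag{14}
$$

We also fix the protocol's coins. The bounds below are uniform in their values, so they extend to randomized protocols by averaging.

*The hard sources.* We use perturbations with random signs, as is standard in nonparametric testing [13]. Fix a unit vector $\psi^\perp$ orthogonal to $\psi$, and write

$$
|x\rangle=\cos x\,|\psi\rangle+\sin x\,|\psi^\perp\rangle.
$$

Divide the run into *segments* of length $T$, the last possibly shorter, and let $i(t)$ be the segment containing $t$. Take a real profile $u$ with $|u_t|\le a\le1$ and independent uniform signs $\sigma_i$. Copy $t$ is prepared in $|x_t\rangle$, where $x_t=\sigma_{i(t)}u_t$.

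Let $\mathsf P_u$ be the law of the transcript. For one measurement, let $f_\sigma$ be its outcome law given the signs, and put $\bar f_u=\mathbb E_\sigma f_\sigma$. Let $\bar{\mathsf P}_u$ be the law of an artificial transcript in which every outcome is drawn from the corresponding $\bar f_u$, as if the signs were redrawn for each measurement.

The first lemma handles adaptivity. Like the arguments for interactive classical inference in Ref. [14], it bounds what the history reveals about each sign.

**Lemma II.3.** *For arbitrary measurements on at most $k$ copies each, $D_{\rm KL}(\mathsf P_u\|\bar{\mathsf P}_u)\le CNTa^4$.*

*Proof.* Suppose the history $h$ is followed by a measurement on $G$. Let $\nu_h$ be the posterior law of all signs, and let $\nu_h^{(i)}$ be that law with sign $i$ flipped. The law $f_\sigma$ depends only on the set $\mathcal I$ of at most $k$ segments that meet $G$.

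Let $\delta_h$ be the $\ell_1$ distance between the marginal of $\nu_h$ on $\mathcal I$ and the uniform law. Averaging over the flips in $\mathcal I$ makes this marginal uniform, and each averaging is an $\ell_1$ contraction. In terms of the Hellinger distance $d$ of Appendix A,

$$
\delta_h\le\frac12\sum_{i\in\mathcal I}\|\nu_h-\nu_h^{(i)}\|_1\le\sum_{i\in\mathcal I}d(\nu_h,\nu_h^{(i)}).
$$

Since $f_\sigma\le2^k\bar f_u$, convexity and Lemma A.1 give

$$
\chi^2(f_\sigma\|\bar f_u)\le2^{k+2}d^2(f_\sigma,\bar f_u)\le2^{k+4}ka^2 .
$$

Let $f_h$ be the true conditional outcome law. The difference $f_h-\bar f_u$ is a linear combination of the differences $f_\sigma-\bar f_u$, with coefficients of $\ell_1$ norm $\delta_h$. Hence

$$
D_{\rm KL}(f_h\|\bar f_u)\le\chi^2(f_h\|\bar f_u)\le Ca^2\sum_{t\in G}d^2(\nu_h,\nu_h^{(i(t))}).\tag{15}
$$

Let $h_t$ be the history just before copy $t$ is consumed. It is a function of the transcript, and thus the outcome of a measurement on the $N$ copies. Write $\sigma^{(i)}$ for $\sigma$ with sign $i$ flipped. By Bayes' rule and Lemma A.1,

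$$
\mathbb E\,d^2(\nu_{h_t},\nu_{h_t}^{(i)})=\mathbb E_\sigma\,d^2\big(\operatorname{law}(h_t|\sigma),\operatorname{law}(h_t|\sigma^{(i)})\big)\le4Ta^2 .
$$

Each copy is consumed once. Summing Eq. (15) with the chain rule for relative entropy proves the lemma. ∎

Consider two profiles $u,u'$, both bounded by $a$. Pinsker's inequality and Lemmas II.3 and A.2 give

$$
\operatorname{TV}(\mathsf P_u,\mathsf P_{u'})^2\le CNTa^4+C\max_{\rm transcripts}\sum_Gd^2(\bar f_u,\bar f_{u'}),\tag{16}
$$

where the sum runs over the measurements in a transcript. It remains to analyze one measurement.

Let $\Phi_x=\sum_{t\in G}x_t\,\psi^\perp_t\otimes\psi^{\otimes(G\setminus t)}$ and $\beta_o(x)=\langle e_o|\Phi_x\rangle$. Define $z_u(o)=(\mathbb E_\sigma|\beta_o(x)|^2)^{1/2}$ for dark $o$, and $z_u(o)=0$ for bright $o$.

**Lemma II.4.** *For a refined stabilizer measurement on $G$,*

$$
d(\bar f_u,\bar f_{u'})\le Ca^2+\|z_u-z_{u'}\|_2 .
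$$

*If $\psi$ is $k$-regular and $o$ is dark, then adding a common constant to all $x_t$, $t\in G$, leaves $\beta_o(x)$ unchanged.*

*Proof.* The vector $\bigotimes_{t\in G}|x_t\rangle$ differs from $\psi^{\otimes G}+\Phi_x$ by at most $Ca^2$ in norm. Since $\sum_o|e_o\rangle\langle e_o|=I$, the triangle inequality shows that $\sqrt{\bar f_u}$ is within $Ca^2$ in $\ell_2$ of the vector with entries

$$
\big(\mathbb E_\sigma|\alpha_o+\beta_o(x)|^2\big)^{1/2}=\big(|\alpha_o|^2+\mathbb E_\sigma|\beta_o(x)|^2\big)^{1/2}.
$$

The equality uses $\mathbb E_\sigma x=0$. For dark $o$, this entry is $z_u(o)$. For bright $o$, Eq. (14) shows that it exceeds $|\alpha_o|$ by at most $|\alpha_o|ka^2/(2\gamma^2)$. Thus $\|\sqrt{\bar f_u}-|\alpha|-z_u\|_2\le Ca^2$, which gives the first claim.

By regularity, a dark $e_o$ is orthogonal to $|y\rangle^{\otimes G}$ for every $y$. Differentiating at $y=0$ gives $\beta_o(1,\dots,1)=0$. ∎

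To obtain the dependence on $r$, we add depolarizing noise and replace $|x\rangle$ by

$$
\rho(x)=(1-p)|x\rangle\langle x|+pI/D,\qquad 0\le p\le1/2 .
$$

This sends $\bar\epsilon$ to $p(1-1/D)+(1-p)\bar\epsilon$. Depolarization is a random Pauli operation, so it can be absorbed into a stabilizer measurement. In particular, Eq. (16) remains valid.

**Lemma II.5.** *With depolarized copies, every refined stabilizer measurement satisfies $d^2(\bar f_u,\bar f_0)\le Ca^4/(p+a^2)$.*

*Proof.* If $p\le a^2$, Lemma A.1 and convexity give $d^2\le ka^2$, which suffices. Suppose $p>a^2$. The difference $\rho(x)-\rho(0)$ is the sum of an odd and an even part,

$$
(1-p)\sin x\cos x\,(|\psi\rangle\langle\psi^\perp|+|\psi^\perp\rangle\langle\psi|),\qquad(1-p)\sin^2x\,(|\psi^\perp\rangle\langle\psi^\perp|-P).
$$

Their norms are at most $a$ and $a^2$. After multiplication by $\rho(0)^{-1/2}$ on both sides, their norms are at most $Ca/\sqrt p$ and $Ca^2/p$.

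Expand $\Xi=\mathbb E_\sigma\bigotimes_{t\in G}\rho(x_t)-\rho(0)^{\otimes G}$. Terms with exactly one odd part and no even part average to zero. Every remaining term contains two odd parts or an even part. Therefore

$$
\|\Xi\|\le Ca^2,\qquad\pm\Xi\le C(a^2/p)\,\rho(0)^{\otimes G}.
$$

Dark outcomes have total probability at most $kp$ under $\bar f_0$. By the second bound, they contribute at most $Ca^4/p$ to $\chi^2(\bar f_u\|\bar f_0)$. Bright outcomes satisfy $\bar f_0(o)\ge2^{-k}\gamma^2\|e_o\|^2$. By the first bound and $\sum_o\|e_o\|^2\le D^k$, they contribute at most $Ca^4$. Finally, $d^2\le\chi^2$. ∎

*Proof of Theorem II.2.* Suppose a protocol succeeds with $N$ copies. For any two mixtures of sources that satisfy the respective hypotheses, its transcript laws have total variation distance at least $1/3$. We apply this to four pairs of sources.

*Step 1: no drift.* Compare two stationary sources with angles $\arcsin\sqrt{\epsilon_0}$ and $\arcsin\sqrt\epsilon$. The angles differ by at most $2r\sqrt\epsilon$. Lemma A.1 recovers the known bound [3, 4]

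$$
N\ge1/(36r^2\epsilon).\tag{17}
$$

Steps 3 and 4 aim at bounds of order at most $1/(Tr^2\epsilon^2)$. If $N<T$, Eq. (17) gives $T>1/(36\epsilon)$ and already implies such a bound. In those steps we may thus assume $N\ge T$, so that at least half the copies lie in complete segments. We also use $x^2/2\le\sin^2x\le x^2$ for $|x|\le1$.

*Step 2: a switching error.* Choose $p(1-1/D)=\epsilon_0$ and $(1-p)\sin^2a=r\epsilon$. Compare the depolarized sources with $u_t=a$ and $u'_t=0$. Their mean infidelities are $\epsilon$ and $\epsilon_0$. Moreover, $a^2\le4r\epsilon$ and $p+a^2\ge\epsilon$.

If $G$ lies in one segment, then $x$ is constant on $G$. Absorb the noise into the measurement and refine the result. Lemma II.4 gives $z_u=0$, and data processing gives $d^2(\bar f_u,\bar f_0)\le Ca^4$.

Every other measurement consumes a copy that was stored across a segment boundary. There are at most $qN/T$ such measurements. By Lemma II.5, each contributes at most $Ca^4/\epsilon$. Equation (16) becomes

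$$
1\le CNr^2\epsilon^2\Big(T+\frac q{T\epsilon}\Big).
$$

Taking $T=\lceil\sqrt{q/\epsilon}\rceil$ gives $N\ge N_2/(Cr^2)$. This finishes the case $w=\infty$, so assume from now on that $w$ is finite.

*Step 3: a smooth error.* Take $p=0$, $a^2=8\epsilon$, and $T=\lceil(qw/\epsilon)^{1/3}\rceil$. Compare $u_t=a|\sin(\pi t/T)|$ with $u'=0$. The mean of $u_t^2$ over a complete segment is $a^2/2$, so the first source has $\bar\epsilon\ge a^2/8=\epsilon$.

The profile vanishes at the ends of the segments. Hence $|x_{t+1}-x_t|\le\pi a/T$ for all signs. If $G$ is measured at step $\tau$, we may subtract the constant $x_\tau$ by Lemma II.4, which gives

$$
\|z_u\|_2^2\le\mathbb E_\sigma\sum_{t\in G}(x_t-x_\tau)^2\le\Big(\frac{\pi a}T\Big)^2\sum_{t\in G}(\tau-t)^2 .
$$

Each waiting time is at most $w$, and all waiting times sum to at most $qN$. Equation (16) therefore gives

$$
1\le CN\Big(T\epsilon^2+\frac{qw\epsilon}{T^2}\Big)\le CNT\epsilon^2,
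$$

and so $N\ge N_3/C$.

*Step 4: a staircase and a zigzag.* Let $T=2Lw$, and divide each segment into intervals of length $w$, indexed by $j=0,\dots,2L-1$. On interval $j$, set

$$
u=\Delta\min\{j,2L-j\},\qquad u'=\Delta\,(j\bmod2),\qquad\text{with } a=L\Delta\le1 .
$$

For both profiles and all signs, $x$ changes by exactly $\pm\Delta$ between adjacent intervals. This also holds at segment boundaries, because each segment starts at height zero.

A measured set $G$ lies within $w+1$ consecutive steps, so it meets at most two adjacent intervals. If it meets one, then $z_u=z_{u'}=0$. If it meets two, then $x$ restricted to $G$ is a constant plus $\pm\Delta$ times the indicator of the later interval. By Lemma II.4, every dark outcome has the same $|\beta_o(x)|$ for both profiles. Thus $z_u=z_{u'}$ for every measurement, and Eq. (16) gives

$$
\operatorname{TV}(\mathsf P_u,\mathsf P_{u'})^2\le CNTa^4.\tag{18}
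$$

The staircase $u$ has mean height $a/2$ on a complete segment. The mean infidelities therefore satisfy

$$
\bar\epsilon(u')\le\Delta^2,\qquad\bar\epsilon(u)\ge a^2/16 .\tag{19}
$$

If $\epsilon_0=0$, then $N_4=0$ and there is nothing to prove. Otherwise choose $\Delta^2=r\epsilon_0$ and $L=\lceil8\sqrt{\epsilon/\epsilon_0}\rceil$. Then $64r\epsilon\le a^2\le81r\epsilon<1$. Depolarize both sources with $p(1-1/D)=(1-r)\epsilon_0$. Equation (18) still holds, since a protocol could add this noise itself.

The zigzag now has $\bar\epsilon\le\epsilon_0$, and the staircase has $\bar\epsilon\ge(1-r)\epsilon_0+2r\epsilon\ge\epsilon$. Hence

$$
N\ge\frac1{CTr^2\epsilon^2}\ge\frac{N_4}{Cr^2}.
$$

It remains to attach the factor $r^{-2}$ to $N_3$. For $r\ge1/2$, this only changes the constant. For $r<1/2$, we have $\epsilon_0>\epsilon/2$, and so

$$
N_3=N_2^{2/3}(w\epsilon^2)^{-1/3}\le N_2+\sqrt2\,N_4.
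$$

Steps 2 and 4 then apply. ∎

### D. Optimal dependence on the drift rate

We next determine how stable a source must be when storage is fixed.

**Theorem II.6 (Drift rate).** *Fix finite $q,w$ and a $k$-regular target. Let $\epsilon\le1/100$ and $0<\lambda\le\sqrt\epsilon$. Restrict to drifting sources with $\|\rho_{t+1}-\rho_t\|_2\le\lambda$ in Hilbert–Schmidt norm. Distinguishing $\bar\epsilon\le\epsilon/2$ from $\bar\epsilon\ge\epsilon$ with a $(k,q,w)$-protocol then has sample complexity*

$$
\Theta\Big(\frac1\epsilon+\frac\lambda{\epsilon^{5/2}}\Big),
$$

*with constants depending on $k$, $\psi$, and $w$. This is $O(1/\epsilon)$ if and only if $\lambda=O(\epsilon^{3/2})$.*

*Proof.* Use the protocol of Sec. II B with $\ell=1$, so that $T=L$. Set $\kappa_c=1/T$ for odd $c$ and $\kappa_c=0$ for even $c$. With $g_t=(1-\operatorname{tr}\rho_t^2)/2$,

$$
\langle\Pi_{st}\rangle=\frac{g_s+g_t}2+\frac14\|\rho_s-\rho_t\|_2^2 .
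$$

Both $B_{\rm far}$ and $\sum_c\kappa_cB_c$ give all copies of a block equal weight, so the terms $g_t$ cancel in their difference. By Eq. (5), the bias of $Z$ is at most $T^2\lambda^2$ in modulus, and it vanishes for $T=1$. Equation (9) gives $\operatorname{Var}Z\le C(\bar\epsilon+1/T)/N$.

Take

$$
T=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sqrt\epsilon}{4\lambda},\frac1\epsilon\Big\}\Big\rfloor\Big\}.
$$

The bias is then at most $\epsilon/16$, and $1/T\le C(\epsilon+\lambda/\sqrt\epsilon)$. Chebyshev's inequality with threshold $3\epsilon/4$ proves the upper bound.

For the lower bound, Eq. (17) still applies because its sources are stationary. In Step 4, take $\Delta=\lambda/2$ and $L=\lceil8\sqrt\epsilon/\lambda\rceil$, without depolarization. Both sources obey the drift bound, and $4\sqrt\epsilon\le a\le4.5\sqrt\epsilon$. By Eq. (19), they satisfy the two hypotheses. Equation (18) gives $N\ge\lambda/(Cw\epsilon^{5/2})$. ∎

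## III. Application: the analog rotation resource state

The STAR architecture consumes the states $|m_\theta\rangle=e^{iZ\theta}|+\rangle$ [11]. In this section, $X,Y,Z$ denote Pauli operators.

### A. Stored copies

**Proposition III.1.** *A single-qubit target fails to be 2-regular exactly when it is one of the 26 eigenstates of nonscalar Clifford unitaries. In particular, $|m_\theta\rangle$ is 2-regular if and only if $\theta\notin(\pi/8)\mathbb Z$.*

*Proof.* A two-qubit stabilizer state is either a product or has the form $(U\otimes I)|\Psi_-\rangle$, where $U$ is Clifford and $|\Psi_-\rangle$ is the singlet. One-qubit and product stabilizer states violate regularity exactly at the six Pauli eigenstates. The amplitude $\langle\Psi_-|(U^\dagger\otimes I)|\phi\rangle^{\otimes2}$ vanishes exactly when $\phi$ is an eigenstate of $U$. This holds for all $\phi$ only if $U$ is scalar.

The nontrivial rotations of the stabilizer octahedron have 13 axes, giving 26 states. Eight lie on the equator, at multiples of $\pi/4$ in azimuth. The azimuth of $|m_\theta\rangle$ is $-2\theta$. ∎

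The exceptions are precisely the targets whose coherent errors can be removed, copy by copy, with the Clifford twirl of Ref. [3]. At every other angle, Eq. (1) and Theorem II.6 hold for two-copy protocols.

The hard sources have a simple physical meaning here. The choice $|\psi^\perp\rangle=iZ|m_\theta\rangle$ gives $|x\rangle=|m_{\theta+x}\rangle$. They therefore involve only a drift of size $O(\sqrt\epsilon)$ in the rotation angle and stationary depolarizing noise.

### B. Working qubits

For these targets, a memory that interacts with the arriving copies is much more effective than one that only stores them. The following protocol combines the fan-out readout of phase states by Park *et al.* [15] with the classical estimation of Hamming weight from random parities [16]. It lies outside the model of Sec. II, because each memory qubit interacts with about $1/\epsilon$ copies.

**Theorem III.2 (Working qubits).** *For every $\theta$ and $0\le\epsilon_0<\epsilon\le1/100$, a stabilizer circuit with $O(1/r^2)$ memory qubits and $O(1/(r^2\epsilon))$ copies distinguishes $\bar\epsilon\le\epsilon_0$ from $\bar\epsilon\ge\epsilon$ for the target $|m_\theta\rangle$. It succeeds with probability at least $2/3$ on every drifting source. The memory is kept for the whole run.*

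*Proof.* Let $K=\lceil C/r^2\rceil\ge4/r$ and $N=\lceil K/\epsilon\rceil$. Assign each copy independently to one of $K$ uniformly chosen groups. Keep the first copy of each group. For each later copy $t$ in the group, apply a CNOT from the kept qubit to copy $t$, and measure copy $t$ in the computational basis. Call the outcome $z_t$, with $z_t=0$ for the first copy.

We have $W:=2P-I=e^{2i\theta}|0\rangle\langle1|+e^{-2i\theta}|1\rangle\langle0|$. The product $\bigotimes_tW_t$ over a group maps each bit string to its complement, up to a phase. It therefore commutes with the measured parities. On the sector with outcomes $z$, it acts on the kept qubit as

$$
\cos\varphi\,X-\sin\varphi\,Y,\qquad\varphi=2\theta\sum_t(-1)^{z_t}.
$$

Measure $X$ or $Y$ with equal probability. Multiply the outcome by $2\cos\varphi$ or $-2\sin\varphi$, respectively, and call the result $\xi$. For an empty group, set $\xi=1$.

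Given the assignment, the results of the groups are independent. Each has mean $\prod_t(1-2\epsilon_t)$, with the product taken over its group, and second moment at most $2$. Averaging over assignments gives

$$
\mu:=\mathbb E\xi_i=\prod_{t=1}^N\Big(1-\frac{2\epsilon_t}K\Big),\qquad\mathbb E\xi_i\xi_j=\prod_{t=1}^N\Big(1-\frac{4\epsilon_t}K\Big)\le\mu^2\quad(i\ne j).
$$

The average of the $\xi_i$ thus has variance at most $2/K$. Bernoulli's inequality and $1-x\le e^{-x}$ give

$$
(1-2/K)^{N\bar\epsilon}\le\mu\le e^{-2N\bar\epsilon/K}.
$$

Put $y=2N\epsilon/K\in[2,3]$. If $\bar\epsilon\ge\epsilon$, then $\mu\le e^{-y}$. If $\bar\epsilon\le(1-r)\epsilon$, then

$$
\mu\ge e^{-y(1-r)/(1-2/K)}\ge e^{-y(1-r/2)}.
$$

These two bounds differ by at least $e^{-3}r$. Chebyshev's inequality completes the proof for a sufficiently large $C$. ∎

## IV. Conclusion and discussion

For regular targets, Eq. (1) determines how much of the quadratic advantage of BCFE survives drift when a bounded number of copies is measured at a time. Retaining all of it requires storage for $\Omega(1/\epsilon)$ copies. One long-lived storage register gives the exponent $3/2$. With fixed storage time, no scaling advantage remains for estimation, although the exponent $5/3$ is attainable for certification.

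Our lower bounds are at fixed confidence, and their constants deteriorate as $k$ grows or the target approaches an irregular state. A natural next step is to find how fast $k$ must grow with $1/\epsilon$ before the exponents change. The optimal dependence on the failure probability and on the number of qubits also remains open under drift.

Theorem III.2 relies on the equal-modulus amplitudes of $|m_\theta\rangle$. We do not know whether a constant number of working qubits gives $O(1/\epsilon)$ for every single-qubit target.

## Appendix A: Technical inequalities

For probability distributions $f,g$, define

$$
d(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad\chi^2(f\|g)=\sum_o\frac{(f(o)-g(o))^2}{g(o)}.
$$

We use the standard bounds $\operatorname{TV}\le d$, $d^2\le\chi^2$, and $D_{\rm KL}\le\chi^2$, together with Pinsker's inequality $\operatorname{TV}^2\le D_{\rm KL}/2$. The function $d^2$ is jointly convex and cannot increase under classical processing.

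**Lemma A.1.** *The outcome laws of any measurement on $\bigotimes_t|x_t\rangle$ and $\bigotimes_t|x'_t\rangle$ satisfy $d^2\le\sum_t(x_t-x'_t)^2$.*

*Proof.* Call the two vectors $\zeta,\zeta'$. For each effect $E$,

$$
\big|\|E^{1/2}\zeta\|-\|E^{1/2}\zeta'\|\big|\le\|E^{1/2}(\zeta-\zeta')\|.
$$

Summing the squares gives

$$
d^2\le\|\zeta-\zeta'\|^2=2-2\prod_t\cos(x_t-x_t')\le\sum_t(x_t-x_t')^2.\qquad∎
$$

**Lemma A.2.** *Suppose two processes run on the same finite decision tree. If the values of $d^2$ between their conditional laws sum to at most $s$ along every path, then their transcript laws satisfy $d^2\le s$.*

*Proof.* The affinity $\sum\sqrt{fg}$ equals $1-d^2/2$. Let $s_0$ be the squared distance at the root. By induction, each subtree has affinity at least $1-(s-s_0)/2$. The total affinity is then at least $(1-s_0/2)(1-(s-s_0)/2)\ge1-s/2$. ∎

**Lemma A.3.** *Suppose real random variables $I_j$ have a covariance matrix with absolute row sums at most $\Lambda$. Then fixed vectors $\zeta_j$ satisfy*

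$$
\mathbb E\Big\|\sum_j(I_j-\mathbb EI_j)\zeta_j\Big\|^2\le\Lambda\sum_j\|\zeta_j\|^2 .
$$

*Proof.* Expand the square and use $2|\langle\zeta_i|\zeta_j\rangle|\le\|\zeta_i\|^2+\|\zeta_j\|^2$. ∎
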